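\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Rank theorem without closed range]{A rank theorem without closed range in Hilbert spaces and Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We define a constant rank condition for $C^1$ mappings between Banach spaces which requires neither a closed range nor complemented subspaces. It reduces to the classical condition when the kernel and the range split. Under its Lipschitz form, a mapping between Hilbert spaces is locally equivalent, through homeomorphisms, to its differential, which may be any bounded operator. The Lipschitz form cannot be replaced by the continuous form, and the homeomorphisms cannot in general be $C^1$ diffeomorphisms. Under the continuous form, on a reflexive domain, we prove Lyusternik's theorem and a normal multiplier rule whose multiplier is defined on the range of the differential. Both fail on $c_0$. We apply the results to the stability of solutions of minimal norm.
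\end{abstract}
\maketitle
Classification MSC 2020: 58C15, 49K27, 47J06.

\section{Introduction}
Firstly, in Section 3, we give a meaning to the constancy of the rank of a $C^1$ mapping $f$ between Banach spaces when the range of $T:=Df(\hat x)$ is not closed. Blot's rank theorem \cite{Bl1}, from which he deduces a multiplier rule in \cite{Bl2}, assumes that $\Ker T$ is complemented and that $\Ima T$ is closed and complemented. The constraint qualification of \cite{BLR} rests on the same splittings. The rank theorems for spaces of power series \cite{BH} and for tame Fr\'echet spaces \cite{DR} also use a generalized inverse of $T$. In Banach spaces such assumptions exclude all the compact operators of infinite rank, as well as the difference operator on $\ell^2$. Without a closed range, even the injectivity of $T$ does not imply the local injectivity of $f$ \cite[Example 1]{SU}. Our condition is that, for each $\epsilon>0$, all the points $x$ close enough to $\hat x$ satisfy
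\[
|\lambda(Df(x)h-Th)|\le \epsilon\,\big(\Vert \lambda\circ Df(x)\Vert\,\Vert h\Vert+\Vert\lambda\Vert\,\Vert Th\Vert\big)
\]
for every vector $h$ and every continuous functional $\lambda$. It is equivalent to Blot's condition when his splittings exist, and it is necessary for a $C^1$ linearization of $f$. It holds when $Df(x)=L(x)TR(x)$ with $L$, $R$ continuous and invertible. The cases $L=I$ and $R=I$ are the two standard nonlinearity conditions for ill-posed problems, namely the invariance of the range of $Df$ and of its adjoint \cite{HNS,Kal}. In these cases one integrates along segments. This does not work in general, since the products $LTR$ do not form a convex set. We prove a substitute, Theorem \ref{thmv}, which is valid in all Banach spaces.
\vskip1mm
\noindent
Secondly, in Section 4, we prove the main result, Theorem \ref{thrank}. \emph{Between Hilbert spaces, if the condition holds in its Lipschitz form, for instance if $L$ and $R$ are Lipschitz, then there are homeomorphisms $\phi$ and $\psi$ such that $\phi^{-1}\circ f\circ\psi=T$ locally.} Nothing is assumed on the bounded operator $T$. We know of no earlier rank theorem which covers this situation beyond the one-sided cases above.
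\vskip1mm
\noindent
Thirdly, in Section 5, we study the problem
\[
(M)\quad
\left\{
\begin{array}{rl}
{\rm Maximize} & J(x)\\
{\rm subject\; to}& f(x) = 0 .
\end{array}
\right.
\]
We assume the continuous form of the condition, and that the domain is reflexive or, more generally, that it is a dual space on which $\Vert T\cdot\Vert$ is weak$^*$ lower semicontinuous. We show that the tangent cone to the feasible set is $\Ker T$. At a local solution this gives $DJ(\hat x)=\lambda\circ T$, where $\lambda$ is a functional on $\Ima T$. On reflexive spaces this extends the rules of Janin \cite{Ja} and Blot \cite{Bl2}. In contrast with the asymptotic conditions of \cite{BKMW}, we use no weak continuity of $f$ or $J$, and the rule involves the differentials at $\hat x$ only.
\vskip1mm
\noindent
Lastly, in Section 6 we verify the condition for a class of difference operators in infinite horizon, and we show the limits of the theorems by counterexamples. In Section 7 we give an application to solutions of minimal norm in a Hilbert space.

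\section{Notation}
$X$ and $Y$ are real Banach spaces, $A$ is an open subset of $X$, $f\in C^1(A,Y)$ and $\hat x\in A$. The space of the bounded operators from $X$ into $Y$ is $\mathcal L(X,Y)$, and $Y^*$ is the dual of $Y$. The open and closed balls are $B(a,r)$ and $\bar B(a,r)$. We write $[f=y]:=\{x\in A: f(x)=y\}$. The tangent cone $\mathcal T_aM$ is the set of the limits of the sequences $(x_n-a)/s_n$ with $x_n\in M$ and $s_n\downarrow0$. In a space of sequences, $e_k$ is the $k^{\rm th}$ unit vector.

\section{Constant rank in infinite dimension}
This section contains the constant rank condition, its comparison with the classical one, and the mean value theorem on which the rest of the paper depends.

\begin{definition}\label{defdelta}
For $T,S\in\mathcal L(X,Y)$, we denote by $\delta(T,S)$ the least $\epsilon\ge0$ such that
\begin{equation}\label{eqdelta}
\forall h\in X,\ \forall\lambda\in Y^*,\quad
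|\lambda(Sh-Th)|\le\epsilon\,\big(\Vert\lambda\circ S\Vert\,\Vert h\Vert+\Vert\lambda\Vert\,\Vert Th\Vert\big).
\end{equation}
We consider the two following conditions at $\hat x$.
\begin{itemize}
\item[(CR)] $\delta(Df(\hat x),Df(x))\to0$ when $x\to\hat x$.
\item[(LCR)] There exists $\kappa>0$ such that $\delta(Df(x),Df(x'))\le\kappa\Vert x-x'\Vert$ for all $x,x'$ in a neighborhood of $\hat x$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemdelta}
Let $T,S\in\mathcal L(X,Y)$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\delta(T,S)<\epsilon$, $\alpha,\beta>0$, $\Vert h\Vert\le\alpha$ and $\Vert Th\Vert\le\beta$, then there exists $h'$ such that $\Vert h'-h\Vert<\epsilon\alpha$ and $\Vert Sh'-Th\Vert<\epsilon\beta$. Conversely, if such an $h'$ exists for all these $\alpha,\beta,h$, then $\delta(T,S)\le\epsilon$.
\item[(ii)] If $\delta(T,S)\le\frac12$, then $\Vert S-T\Vert\le4\delta(T,S)\Vert T\Vert$.
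\item[(iii)] If $S=LTR$ with $L$, $R$ bounded and $R$ invertible, then
\[
\delta(T,S)\le\max\{\Vert L-I\Vert,\Vert R^{-1}-I\Vert\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i)} The set $C:=\{Su+y:\Vert u\Vert<\epsilon\alpha,\ \Vert y\Vert<\epsilon\beta\}$ is open and convex. For $\lambda\ne0$ we have
$\lambda(Th-Sh)<\epsilon(\alpha\Vert\lambda\circ S\Vert+\beta\Vert\lambda\Vert)=\sup_C\lambda$.
By the Hahn--Banach theorem, $Th-Sh=Su+y\in C$, and we take $h':=h+u$. For the converse, write $\lambda(Sh-Th)=\lambda S(h-h')+\lambda(Sh'-Th)$ and let $\alpha\downarrow\Vert h\Vert$, $\beta\downarrow\Vert Th\Vert$.\\
{\bf (ii)} From (\ref{eqdelta}) we get $\Vert S-T\Vert\le\delta(T,S)(\Vert S-T\Vert+2\Vert T\Vert)$.\\
{\bf (iii)} We have $S-T=S(I-R^{-1})+(L-I)T$.
\end{proof}
By (i), $\delta$ is a one-sided gap between the graphs of $T$ and $S$, in the sense of \cite{Kato}, taken uniformly over all the rescalings of the norm of $Y$. Thus (CR) says that each input-output pair of $Df(\hat x)$ is reproduced by $Df(x)$ with a small \emph{relative} error on the input and on the output.

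\begin{proposition}\label{propcomp}
The following assertions hold.
\begin{enumerate}
\item[(i)] Assume that $Df(x)=L(x)T_0R(x)$ near $\hat x$, where $T_0\in\mathcal L(X,Y)$ and $L(x)$, $R(x)$ are invertible operators. If $L$ and $R$ are norm continuous at $\hat x$, then {\rm (CR)} holds. If they are Lipschitz near $\hat x$, then {\rm (LCR)} holds. In particular {\rm (CR)} holds if $f$ is locally equivalent to a linear mapping through $C^1$ diffeomorphisms.
\item[(ii)] Let $T:=Df(\hat x)$ and assume that $X=E_1\oplus E_2$ and $Y=F_1\oplus F_2$ are topological direct sums, with $E_2=\Ker T$ and $F_1=\Ima T$. Then {\rm (CR)} is equivalent to the condition of \cite{Bl1,Bl2}:
\[
(*)\qquad \Ima Df(x)\cap F_2=\{0\}\quad\text{for all $x$ near $\hat x$}.
\]
If $Df$ is Lipschitz near $\hat x$, both are equivalent to {\rm (LCR)}.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf (i)} Apply Lemma \ref{lemdelta}(iii) to $Df(x')=L(x')L(x)^{-1}Df(x)R(x)^{-1}R(x')$. The last assertion follows from the chain rule.\\
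{\bf (ii)} Let $(S_{ij})$ be the blocks of $S:=Df(x)$. For $x$ near $\hat x$, $S_{11}$ is invertible. With $\Sigma:=S_{22}-S_{21}S_{11}^{-1}S_{12}$ we have $\Ima S\cap F_2=\Ima\Sigma$. Under $(*)$ we have $\Sigma=0$, hence
\[
S=\begin{pmatrix}I&0\\ S_{21}S_{11}^{-1}&I\end{pmatrix}T
\begin{pmatrix}T_{11}^{-1}S_{11}&T_{11}^{-1}S_{12}\\0&I\end{pmatrix},
\]
and (i) applies. Conversely, for $\mu\in F_2^*$, set $\lambda(y_1+y_2):=\mu(y_2-S_{21}S_{11}^{-1}y_1)$. Then $\lambda\circ S=\mu\circ\Sigma\circ p_2$, where $p_2$ is the projection onto $E_2$. Using (\ref{eqdelta}) with $h\in E_2$ we obtain $\Vert\mu\circ\Sigma\Vert\le\delta(T,S)\Vert p_2\Vert\,\Vert\mu\circ\Sigma\Vert$. Hence $\Sigma=0$ when $\delta(T,S)\Vert p_2\Vert<1$.
\end{proof}

The next theorem passes from the differentials to the increments of $f$. The radii $\alpha$ and $\beta$ are independent of each other, and this replaces the closedness of the range.

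\begin{theorem}\label{thmv}
Let $T\in\mathcal L(X,Y)$, $\rho>0$ and $0<\epsilon\le\frac1{24}$. We assume that $\bar B(a,5\rho)\subset A$ and that $\delta(T,Df(x))<\epsilon$ on this ball. Then, for all $\alpha\in(0,\rho]$ and $\beta>0$, the following assertions hold.
\begin{enumerate}
\item[(i)] If $\Vert h\Vert\le\alpha$ and $\Vert Th\Vert\le\beta$, there exists $z$ such that
\[
\Vert z-a-h\Vert\le\epsilon\alpha,\qquad\Vert f(z)-f(a)-Th\Vert\le\epsilon\beta .
\]
\item[(ii)] If $\Vert x-a\Vert\le\alpha$ and $\Vert f(x)-f(a)\Vert\le\beta$, there exists $h$ such that
\[
\Vert x-a-h\Vert\le3\epsilon\alpha,\qquad\Vert f(x)-f(a)-Th\Vert\le3\epsilon\beta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ be the graph of $T$ and $\gamma(x):=(x,f(x))$. For $t>0$ we use on $X\times Y$ the norm $|(h,y)|_t:=\max\{\Vert h\Vert,t\Vert y\Vert\}$.\\
{\bf (i)} We prove slightly more: if $b\in\bar B(a,\rho)$, $v\in G$, $0<n\le2\rho$ and $|v|_t\le n$, then
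\begin{equation}\label{eqlift}
\exists z,\quad|\gamma(z)-\gamma(b)-v|_t\le\epsilon n .
\end{equation}
We use an ordering argument in the manner of \cite{BB}. On $[0,1]\times\bar B(a,5\rho)$ we write $(s,z)\preceq(s',z')$ when
\[
|\gamma(z')-\gamma(z)-(s'-s)v|_t\le\epsilon n(s'-s).
\]
This is a closed partial order, and $(s,z)\preceq(s',z')$ implies $\Vert z'-z\Vert\le2n(s'-s)$. By completeness every chain has an upper bound. Let $(s,z)\succeq(0,b)$ be maximal. If $s<1$, then $\Vert z-a\Vert<5\rho$, and Lemma \ref{lemdelta}(i) provides $h'$ with $|(h',Df(z)h')-v|_t<\epsilon n$. Then $(s,z)\preceq(s+\theta,z+\theta h')$ for small $\theta>0$, a contradiction. Hence $s=1$, which gives (\ref{eqlift}). Assertion (i) is the case $b=a$, $t=\alpha/\beta$, $n=\alpha$.\\
{\bf (ii)} Let $N_t(x):=|\gamma(x)-\gamma(a)|_t$, and let $d_t(x)$ be the distance from $\gamma(x)-\gamma(a)$ to $G$ for $|\cdot|_t$. Let $\eta(t)$ be the least nonnegative number such that $d_t(x)\le\eta(t)N_t(x)$ whenever $N_t(x)\le\rho$. By Lemma \ref{lemdelta}(ii), $\Vert Df-T\Vert\le\Vert T\Vert$ on the ball, hence $\eta(t)\le t\Vert T\Vert$. Since $|\cdot|_t\le|\cdot|_{2t}\le2|\cdot|_t$, we have $\eta(2t)\le2\eta(t)$.

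Assume that $\eta:=\eta(t)\le\frac14$. Take $\eta'\in(\eta,\frac12)$ and $x$ with $0<N:=N_t(x)\le\rho$. Choose $v\in G$ with $|\gamma(x)-\gamma(a)-v|_t\le\eta'N$, so that $|v|_t\le n:=(1+\eta')N$. By (\ref{eqlift}) there exists $z$ with $|\gamma(z)-\gamma(x)+v|_t\le\epsilon n$. Then $N_t(z)\le\eta'N+\epsilon n\le\rho$, and therefore
\[
d_t(x)\le d_t(z)+\epsilon n\le\eta(\eta'N+\epsilon n)+\epsilon n .
\]
Letting $\eta'\downarrow\eta$ we obtain $\eta\le\eta^2+\epsilon(1+\eta)^2$. Hence $\eta\le\frac{25}{12}\epsilon<\frac18$, and so $\eta(2t)\le\frac14$. Starting from $2^{-j}t$ with $j$ large, an induction gives $\eta(t)\le\frac{25}{12}\epsilon<3\epsilon$ for every $t>0$. It remains to take $t=\alpha/\beta$.
\end{proof}

\section{The rank theorem without closed range}
In this section $X$ and $Y$ are Hilbert spaces.

\begin{theorem}\label{thrank}
Let $X$, $Y$ be real Hilbert spaces and let $f\in C^1(A,Y)$ satisfy {\rm (LCR)} at $\hat x$. Then there exist a homeomorphism $\psi$ from an open neighborhood $U$ of $0$ in $X$ onto an open neighborhood of $\hat x$, and a homeomorphism $\phi$ from $Y$ onto $Y$, such that $\psi(0)=\hat x$ and
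\[
\phi^{-1}\circ f\circ\psi=Df(\hat x)\quad\text{on }U.
\]
Moreover $\frac1{15}\Vert\xi\Vert\le\Vert\psi(\xi)-\hat x\Vert\le15\Vert\xi\Vert$ for all $\xi\in U$.
\end{theorem}

We cut the spectrum of $T:=Df(\hat x)$ into dyadic bands and we linearize one band at a time. The difficulty is to make the infinitely many corrections converge. For this we measure each new coordinate from the point of minimal norm of the preceding level set, so that an approximate Pythagorean identity controls all the corrections together. Coordinates built from best approximations along a nested family go back to Kadets's work on homeomorphisms between Banach spaces \cite{Kad}. Here the nested family is nonlinear.

If $T=0$, then $Df=0$ near $\hat x$ by Lemma \ref{lemdelta}(ii), and the theorem is trivial. Otherwise, after translations and dilations in $X$ and $Y$, we may assume that $\hat x=0$ and that the following condition holds with $\kappa=10^{-6}$.
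\begin{itemize}
\item[(H$_\kappa$)] $f(0)=0$, $\Vert T\Vert=1$, $\bar B(0,100)\subset A$, and $\delta(Df(x),Df(x'))\le\kappa\Vert x-x'\Vert$ on this ball.
\end{itemize}
The first lemma removes the kernel $N:=\Ker T$.

\begin{lemma}\label{lemker}
Under {\rm (H$_\kappa$)} with $\kappa=10^{-6}$, the following assertions hold.
\begin{enumerate}
\item[(i)] There exists $\Theta:B(0,1)\to X$ such that $\Theta(0)=0$, $\Theta-I$ is $10\kappa$-Lipschitz, and $f(\Theta(\xi+w))=f(\xi)$ when $\xi\in N^\perp$, $w\in N$, $\Vert\xi+w\Vert<1$.
\item[(ii)] The restriction of $f$ to $A\cap N^\perp$ satisfies {\rm (H$_{3\kappa}$)}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi(x)$ be the orthogonal projection onto $\Ker Df(x)$. For $h\in\Ker Df(x)$, Lemma \ref{lemdelta}(i) with $\beta\to0$ and the weak compactness of the balls give
$\dist(h,\Ker Df(x'))\le\kappa\Vert x-x'\Vert\,\Vert h\Vert$.
Thus $\Vert(I-\Pi(x'))\Pi(x)\Vert\le\kappa\Vert x-x'\Vert$. Exchanging $x$ and $x'$ and taking adjoints, we see that $\Pi$ is $2\kappa$-Lipschitz.\\
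{\bf (i)} Let $z$ be the solution of $z'=\Pi(z)w$, $z(0)=\xi$, and set $\Theta(\xi+w):=z(1)$. The mapping $f$ is constant along $z$, we have $\Vert z\Vert\le2$ on $[0,1]$, and
\[
\Theta(\xi+w)-(\xi+w)=\int_0^1(\Pi(z(s))-\Pi(0))w\,ds .
\]
By Gronwall's lemma $z(s)$ is a $3$-Lipschitz function of $\xi+w$. The right-hand side is therefore Lipschitz with constant $6\kappa+4\kappa$.\\
{\bf (ii)} Let $x,x'\in N^\perp\cap\bar B(0,100)$ and $\epsilon>\kappa\Vert x-x'\Vert$. Let $h\in N^\perp$ and $\alpha,\beta>0$ satisfy $\Vert h\Vert\le\alpha$ and $\Vert Df(x)h\Vert\le\beta$. Take $h'\in X$ with $\Vert h'-h\Vert<\epsilon\alpha$ and $\Vert Df(x')h'-Df(x)h\Vert<\epsilon\beta$. The operator $\Pi(0)\Pi(x')$ is invertible on $N$, with an inverse of norm at most $2$. Hence there exists $u\in\Ker Df(x')$ with $\Pi(0)u=\Pi(0)h'$ and $\Vert u\Vert\le2\Vert\Pi(0)h'\Vert<2\epsilon\alpha$. Then $h'-u\in N^\perp$ is within $3\epsilon\alpha$ of $h$ and has the same image as $h'$ under $Df(x')$. We conclude by Lemma \ref{lemdelta}(i).
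\end{proof}

\emph{In Lemmas \ref{lemleaf}--\ref{lemphi} we assume that $T$ is injective and that {\rm (H$_\kappa$)} holds with $\kappa=10^{-5}$.} Theorem \ref{thmv} then applies to $T$, with $\epsilon=\frac1{24}$ and $\rho=16$, at every point of $\bar B(0,20)$.

For $k\ge0$, let $P_k$ be the spectral projection of $(T^*T)^{1/2}$ for the interval $(2^{-k},1]$. Let $Q_k$ be the orthogonal projection onto the closed subspace $TP_kX$. Then $P_0=0$, $Q_0=0$, $Q_kT=TP_k$, and $P_k\to I$ strongly. Moreover
\[
\Vert TP_kh\Vert\ge2^{-k}\Vert P_kh\Vert,\qquad\Vert T(I-P_k)h\Vert\le2^{-k}\Vert h\Vert .
\]
We set $X_k:=(P_{k+1}-P_k)X$, $Y_k:=TX_k=(Q_{k+1}-Q_k)Y$ and $f_k:=Q_k\circ f$. The constants in the next lemma do not depend on $k$.

\begin{lemma}\label{lemleaf}
The following assertions hold.
\begin{enumerate}
\item[(i)] $f$ is injective on $\bar B(0,1)$.
\item[(ii)] If $\Vert x\Vert\le10$, $v\in Q_kY$ and $2^k\Vert v\Vert\le1$, there exists $z$ with $f_k(z)=f_k(x)+v$ and $\Vert z-x\Vert\le2^{k+1}\Vert v\Vert$.
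\item[(iii)] If $x,x'\in\bar B(0,1)$ and $f_k(x)=f_k(x')$, then $\Vert f(x')-f(x)\Vert\le2^{1-k}\Vert x'-x\Vert$.
\item[(iv)] For such $x,x'$ and for $|s|\le1$, there exists $m$ with $f_k(m)=f_k(x)$ and
$\Vert m-x-s(x'-x)\Vert\le\frac1{100}\Vert x'-x\Vert^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), (iii) and (iv) we may assume that $\alpha:=\Vert x'-x\Vert>0$, and we set $y:=f(x')-f(x)$.\\
{\bf (i)} If $y=0$, Theorem \ref{thmv}(ii) with $\beta\to0$ and weak compactness give $h\in\Ker T$ with $\Vert x'-x-h\Vert\le\alpha/8$. Since $h=0$, this is impossible.\\
{\bf (ii)} Let $v\neq0$ and write $v=Th$ with $\Vert h\Vert\le2^k\Vert v\Vert$. Theorem \ref{thmv}(i) gives $z_1$ with $\Vert z_1-x\Vert\le\frac{25}{24}2^k\Vert v\Vert$ and $\Vert f_k(x)+v-f_k(z_1)\Vert\le\frac1{24}\Vert v\Vert$. We repeat this from $z_1$ with the residual in place of $v$, and so on. The points converge to a solution at a distance at most $\frac{25}{23}2^k\Vert v\Vert$ from $x$.\\
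{\bf (iii)} If $y\ne0$, take $h$ from Theorem \ref{thmv}(ii) with $\beta=\Vert y\Vert$. Since $y=(I-Q_k)y$,
\[
\Vert y\Vert\le\Vert T(I-P_k)h\Vert+\tfrac18\Vert y\Vert\le\tfrac98\,2^{-k}\alpha+\tfrac18\Vert y\Vert .
\]
{\bf (iv)} Now we use Theorem \ref{thmv} at $x$ with the operator $S:=Df(x)$, with $\rho=2\alpha$ and $\epsilon=11\kappa\alpha$. Let $\beta:=2^{1-k}\alpha$, so that $\Vert y\Vert\le\beta$ by (iii). There exists $h$ with $\Vert x'-x-h\Vert\le3\epsilon\alpha$ and $\Vert y-Sh\Vert\le3\epsilon\beta$. Applying Theorem \ref{thmv}(i) to $sh$ with the radii $2\alpha$ and $2\beta$, we obtain $z$ such that
\[
\Vert z-x-s(x'-x)\Vert\le5\epsilon\alpha,\qquad\Vert f(z)-f(x)-sy\Vert\le5\epsilon\beta .
\]
As $Q_ky=0$, we have $2^k\Vert f_k(z)-f_k(x)\Vert\le10\epsilon\alpha$. By (ii) there exists $m$ with $f_k(m)=f_k(x)$ and $\Vert m-z\Vert\le20\epsilon\alpha$. Finally $25\epsilon\alpha=275\kappa\alpha^2\le\alpha^2/100$.
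\end{proof}

\begin{lemma}\label{lemmin}
For each $v\in f_k(B(0,1))$, the set $[f_k=v]$ has a unique point $\mu_k(v)$ of minimal norm. The mapping $\mu_k$ is continuous, and for all $x\in[f_k=v]\cap B(0,1)$,
\begin{equation}\label{eqpyth}
\tfrac14\Vert x-\mu_k(v)\Vert^2\le\Vert x\Vert^2-\Vert\mu_k(v)\Vert^2\le3\Vert x-\mu_k(v)\Vert^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $d<1$ be the infimum of the norm on $[f_k=v]$, and let $x,x'\in[f_k=v]\cap B(0,1)$. For $|s|\le1$ we have $\Vert x+s(x'-x)\Vert\le3$, so Lemma \ref{lemleaf}(iv) gives
\[
d^2\le\Vert x+s(x'-x)\Vert^2+\tfrac18\Vert x'-x\Vert^2 .
\]
With $s=\frac12$, the parallelogram law yields $\Vert x'-x\Vert^2\le4(\Vert x\Vert^2+\Vert x'\Vert^2-2d^2)$. Hence all the minimizing sequences converge to the same point $\mu$, and the first inequality of (\ref{eqpyth}) holds. With $s=-1$ and the pair $(\mu,x)$ in place of $(x,x')$, the identity $\Vert2\mu-x\Vert^2=2d^2+2\Vert x-\mu\Vert^2-\Vert x\Vert^2$ gives the second inequality.

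Let $v_n\to v$. Lemma \ref{lemleaf}(ii) at $\mu$ gives $\limsup\Vert\mu_k(v_n)\Vert\le d$. At $\mu_k(v_n)$ it gives points $z_n\in[f_k=v]$ with $z_n-\mu_k(v_n)\to0$. The sequence $(z_n)$ is minimizing, hence $\mu_k(v_n)\to\mu$.
\end{proof}

We set $r:=\frac1{12}$, and we denote by $\xi_k$ the component of $\xi\in X$ in $X_k$.

\begin{lemma}\label{lempsi}
For $\xi\in\bar B(0,r)$, the recursion
\begin{equation}\label{eqrec}
x_0:=0,\qquad x_{k+1}:=\mu_{k+1}\big(f_{k+1}(x_k)+T\xi_k\big)
\end{equation}
defines a convergent sequence in $B(0,1)$. Its limit $\psi(\xi)$ satisfies, for all $j\ge0$,
\begin{equation}\label{eqtail}
\tfrac1{14}\Vert(I-P_j)\xi\Vert\le\Vert\psi(\xi)-x_j\Vert\le14\Vert(I-P_j)\xi\Vert .
\end{equation}
Moreover $\psi$ is a homeomorphism from an open neighborhood of $0$ onto $B(0,r/8)$.
\end{lemma}
\begin{proof}
We show by induction that the sequence is well defined and that
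\begin{equation}\label{eqincr}
\tfrac1{64}\Vert\xi_k\Vert^2\le\Vert x_{k+1}\Vert^2-\Vert x_k\Vert^2\le48\Vert\xi_k\Vert^2 .
\end{equation}
Assume this for the indices less than $k$. Then $\Vert x_k\Vert\le7r$ and $x_k=\mu_k(f_k(x_k))$. Since $\Vert T\xi_k\Vert\le2^{-k}\Vert\xi_k\Vert$, Lemma \ref{lemleaf}(ii) at the index $k+1$ gives $z$ with $f_{k+1}(z)=f_{k+1}(x_k)+T\xi_k$ and $\Vert z-x_k\Vert\le4\Vert\xi_k\Vert$. Thus $\Vert z\Vert\le11r<1$, $x_{k+1}$ is defined, and $\Vert x_{k+1}\Vert\le\Vert z\Vert$. As $Q_kT\xi_k=0$, we have $f_k(z)=f_k(x_{k+1})=f_k(x_k)$. The upper bound in (\ref{eqincr}) follows from (\ref{eqpyth}) applied to $z$. For the lower bound, Lemma \ref{lemleaf}(iii) gives
\[
2^{-k-1}\Vert\xi_k\Vert\le\Vert T\xi_k\Vert\le\Vert f(x_{k+1})-f(x_k)\Vert\le2^{1-k}\Vert x_{k+1}-x_k\Vert ,
\]
and we apply (\ref{eqpyth}) to $x_{k+1}$.

For $j\le k$ we have $f_j(x_k)=f_j(x_j)$. Adding the inequalities (\ref{eqincr}) and using (\ref{eqpyth}) once more, we obtain
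\[
\tfrac1{192}\Vert(P_k-P_j)\xi\Vert^2\le\Vert x_k-x_j\Vert^2\le192\Vert(P_k-P_j)\xi\Vert^2 .
\]
This proves the convergence and (\ref{eqtail}). Each $x_j$ is a continuous function of $\xi$. If $\xi^n\to\xi$, then (\ref{eqtail}) gives $\limsup_n\Vert\psi(\xi^n)-\psi(\xi)\Vert\le28\Vert(I-P_j)\xi\Vert$ for every $j$. Hence $\psi$ is continuous.

If $x=\psi(\xi)$, then $f_j(x)=f_j(x_j)$ for all $j$, and so
\begin{equation}\label{eqinv}
x_j=\mu_j(f_j(x)),\qquad T\xi_j=f_{j+1}(x)-f_{j+1}(x_j).
\end{equation}
Hence $\psi$ is injective. Conversely, let $\Vert x\Vert<r/8$ and define $x_j$ and $\xi_j$ by (\ref{eqinv}). The vector $f_{j+1}(x)-f_{j+1}(x_j)$ lies in $Y_j$, so $\xi_j\in X_j$ is well defined, and (\ref{eqrec}) holds. The proof of the lower bound in (\ref{eqincr}) applies and gives $\sum_j\Vert\xi_j\Vert^2\le64\Vert x\Vert^2<r^2$. For $\xi:=\sum_j\xi_j$ we have $f_j(\psi(\xi))=f_j(x)$ for all $j$. By Lemma \ref{lemleaf}(iii) and (i), $\psi(\xi)=x$.

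Finally, let $x^n=\psi(\xi^n)$ converge to $x=\psi(\xi)$ in $B(0,r/8)$. By (\ref{eqinv}), $P_j\xi^n\to P_j\xi$ for each $j$. By (\ref{eqtail}),
\[
\limsup_n\Vert(I-P_j)\xi^n\Vert\le14\Vert x-\mu_j(f_j(x))\Vert\le196\Vert(I-P_j)\xi\Vert .
\]
Hence $\xi^n\to\xi$. The required neighborhood is $\{\xi\in B(0,r):\Vert\psi(\xi)\Vert<r/8\}$.
\end{proof}

\begin{lemma}\label{lemphi}
There exists a homeomorphism $\phi$ from $Y$ onto $Y$ such that $\phi(T\xi)=f(\psi(\xi))$ for all $\xi\in\bar B(0,r)$.
\end{lemma}
\begin{proof}
Let $\underline\eta=(\eta_k)\in\prod_kY_k$ be an arbitrary sequence. We define $\xi_k$ inductively as the metric projection of $T^{-1}\eta_k$ onto the closed ball of $X_k$ with center $0$ and radius $(r^2-\sum_{j<k}\Vert\xi_j\Vert^2)^{1/2}$. Then $\xi:=\sum_k\xi_k$ belongs to $\bar B(0,r)$. With $(x_k)$ given by (\ref{eqrec}), we set
\[
c_k:=f(x_{k+1})-f(x_k)-T\xi_k,\qquad c(\underline\eta):=\sum_{k\ge0}c_k=f(\psi(\xi))-T\xi .
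\]
The term $c_k$ is a continuous function of $(\eta_0,\dots,\eta_k)$, and $\Vert c_k\Vert\le5\cdot2^{-k}$ by Lemma \ref{lemleaf}(iii). Hence $c$ is continuous from the product topology into $Y$. By (\ref{eqrec}) we have $Q_{k+1}c_k=0$. Therefore the component $c(\underline\eta)_k$ of $c(\underline\eta)$ in $Y_k$ depends only on $\eta_0,\dots,\eta_{k-1}$.

For $\eta\in Y$, let $\underline\eta$ be the sequence of its components in the spaces $Y_k$, and set $\phi(\eta):=\eta+c(\underline\eta)$. This mapping is continuous. Given $y\in Y$, the triangular system $\eta_k+c(\underline\eta)_k=y_k$ has a unique solution $\underline\eta(y)\in\prod_kY_k$, and each component of this solution is continuous in $y$. The equation $\phi(\eta)=y$ is equivalent to $\eta=y-c(\underline\eta(y))$. Thus $\phi$ is a homeomorphism. If $\eta=T\xi$ with $\Vert\xi\Vert\le r$, the metric projections change nothing, and $\phi(T\xi)=f(\psi(\xi))$.
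\end{proof}

\begin{proof}[Proof of Theorem \ref{thrank}]
We return to a general $T$. By Lemma \ref{lemker}(ii), Lemmas \ref{lempsi} and \ref{lemphi} apply to the restriction of $f$ to $N^\perp$. They provide $\psi_0$ and $\phi$. For small $\xi\in N^\perp$ and $w\in N$, set $\psi(\xi+w):=\Theta(\psi_0(\xi)+w)$. Since $\Theta-I$ is a contraction, $\psi$ is a homeomorphism between open neighborhoods of $0$. We have
\[
f(\psi(\xi+w))=f(\psi_0(\xi))=\phi(T\xi)=\phi(T(\xi+w)).
\]
The bounds on $\Vert\psi\Vert$ follow from (\ref{eqtail}) with $j=0$ and from Lemma \ref{lemker}(i).
\end{proof}
We do not know whether $\phi$ and $\psi$ can be chosen bi-Lipschitz, nor whether the theorem extends beyond Hilbert spaces.

\section{Lagrange multipliers in Banach spaces}
In this section $X$ and $Y$ are again Banach spaces, $T:=Df(\hat x)$, and (CR) is used in place of (LCR). We need the following condition.
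\begin{itemize}
\item[(W)] $X$ is a dual Banach space and $h\mapsto\Vert Th\Vert$ is weak$^*$ lower semicontinuous.
\end{itemize}
It holds for every $T$ when $X$ is reflexive. It also holds for every adjoint operator, for instance for a bounded band matrix acting on $\ell^\infty(\N,\R^n)$.

\begin{theorem}\label{thlevel}
We assume {\rm (CR)} and {\rm (W)}. For each $\epsilon\in(0,\frac1{24}]$ there exists $r>0$ such that the following assertions hold for all $a\in B(\hat x,r)$.
\begin{enumerate}
\item[(i)] If $x\in B(\hat x,r)$ and $f(x)=f(a)$, then $\dist(x-a,\Ker T)\le3\epsilon\Vert x-a\Vert$.
\item[(ii)] If $v\in\Ker T$ and $\Vert v\Vert<r$, there exists $z$ such that $f(z)=f(a)$ and $\Vert z-a-v\Vert\le2\epsilon\Vert v\Vert$.
\end{enumerate}
Consequently $\mathcal T_{\hat x}[f=f(\hat x)]=\Ker T$, and $f$ is injective near $\hat x$ if and only if $T$ is injective.
\end{theorem}
\begin{proof}
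Choose $r$ such that $\delta(T,Df(x))<\epsilon$ on $\bar B(\hat x,30r)\subset A$. Theorem \ref{thmv} applies with $\rho=5r$ at every point of $\bar B(\hat x,5r)$.\\
{\bf (i)} Apply Theorem \ref{thmv}(ii) with $\alpha=\Vert x-a\Vert$ and $\beta=1/n$, and take a weak$^*$ cluster point of the resulting vectors $h_n$. It belongs to $\Ker T$ by (W).\\
{\bf (ii)} We use a halving argument similar to the one for paraconvex sets in \cite{Mi}. We claim that, if $\bar B(p,d)\subset\bar B(\hat x,5r)$ and $0<d\le r$, then
\begin{equation}\label{eqhalf}
y\in\overline{f(\bar B(p,d))}\ \Longrightarrow\ \exists w\in\bar B(p,d),\quad y\in\overline{f(\bar B(w,d/2))}.
\end{equation}
Take $x_m\in\bar B(p,d)$ with $f(x_m)\to y$, and let $w$ be the weak$^*$ limit of $(x_m)$ along a free ultrafilter. Given $\beta>0$, fix $n$ such that $\Vert f(x_m)-y\Vert\le\beta/2$ for $m\ge n$. Theorem \ref{thmv}(ii) at $x_n$, with the radii $2d$ and $\beta$, gives $h_m$ with $\Vert x_m-x_n-h_m\Vert\le6\epsilon d$ and $\Vert Th_m\Vert\le2\beta$. By (W), the weak$^*$ limit $h$ of $(h_m)$ along the same ultrafilter satisfies
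\[
\Vert w-x_n-h\Vert\le6\epsilon d,\qquad\Vert h\Vert\le3d,\qquad\Vert Th\Vert\le2\beta .
\]
Theorem \ref{thmv}(i) at $x_n$ now gives $z$ with $\Vert z-w\Vert\le9\epsilon d\le d/2$ and $\Vert f(z)-y\Vert\le3\beta$. Since $w$ does not depend on $\beta$, (\ref{eqhalf}) is proven.

Let $v\ne0$, $p_0:=a+v$ and $d:=\epsilon\Vert v\Vert$. Theorem \ref{thmv}(i) with $h=v$ and $\beta\to0$ shows that $f(a)\in\overline{f(\bar B(p_0,d))}$. Iterating (\ref{eqhalf}), we obtain points $p_j$ with
\[
\Vert p_{j+1}-p_j\Vert\le2^{-j}d,\qquad f(a)\in\overline{f(\bar B(p_j,2^{-j}d))}.
\]
All these balls lie in $\bar B(p_0,2d)\subset\bar B(\hat x,3r)$. The limit $z$ of $(p_j)$ satisfies $\Vert z-p_0\Vert\le2d$, and $f(z)=f(a)$ by continuity.

Since $\epsilon$ is arbitrary, (ii) gives $\Ker T\subset\mathcal T_{\hat x}[f=f(\hat x)]$. The other inclusion follows from the differentiability of $f$. The assertion on injectivity follows from (i) and (ii).
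\end{proof}

\begin{theorem}\label{thmult}
Let $\hat x$ be a local solution of $(M)$, where $J:A\to\R$. We make the following assumptions.
\begin{enumerate}
\item[(a)] $J$ is Fr\'echet differentiable at $\hat x$.
\item[(b)] $f\in C^1(A,Y)$ satisfies {\rm (CR)} at $\hat x$.
\item[(c)] $T:=Df(\hat x)$ satisfies {\rm (W)}.
\end{enumerate}
Then the following assertions hold.
\begin{enumerate}
\item[(i)] There is a unique linear functional $\lambda$ on $\Ima T$ such that $DJ(\hat x)=\lambda\circ T$. It is continuous for the norm $\Vert y\Vert_T:=\inf\{\Vert h\Vert:Th=y\}$.
\item[(ii)] If $X$ is reflexive, there exist $\lambda_n\in Y^*$ such that $\Vert DJ(\hat x)-\lambda_n\circ T\Vert\to0$.
\item[(iii)] If $\Ima T$ is closed, $\lambda$ extends to an element of $Y^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By optimality $DJ(\hat x)\le0$ on $\mathcal T_{\hat x}[f=0]$, which is the subspace $\Ker T$ by Theorem \ref{thlevel}. Hence $DJ(\hat x)$ vanishes on $\Ker T$ and factors through $X/\Ker T$. This is (i). When $X$ is reflexive, the annihilator of $\Ker T$ is the norm closure of $\Ima T^*$, which gives (ii). Assertion (iii) follows from the open mapping and Hahn--Banach theorems.
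\end{proof}
One cannot ask for $\lambda\in Y^*$ when the range is not closed, even for linear $f$ and $J$, since $\Ima T^*$ is then smaller than the annihilator of $\Ker T$.

\section{On spaces of sequences}
We begin with a class of dynamic constraints in discrete time and in infinite horizon, to which the preceding results apply although the range is not closed.

\begin{example}\label{exdiff}
Let $g:\R^n\times\R^n\to\R^n$ be smooth, with $g(a,a)=0$ for all $a$ and $D_2g(0,0)=I$. On $\ell^2(\N,\R^n)$, set $f(x):=(g(x_t,x_{t+1}))_{t\in\N}$. Then $Df(0)$ is the difference operator $(\Delta h)_t=h_{t+1}-h_t$, whose range is dense and not closed. We verify (LCR) at $0$.

The matrix $M:=-(D_2g)^{-1}D_1g$ satisfies $M(a,a)=I$ for small $a$. Hence
\[
M(a,b)=I+\Gamma(b-a)+O(|a|^2+|b|^2)
\]
with $\Gamma$ linear. With $W(a):=I+\Gamma(a)$, the function $E(a,b):=W(b)^{-1}M(a,b)W(a)-I$ vanishes at $0$ together with its differential. By the Cauchy--Schwarz inequality, $x\mapsto(E(x_t,x_{t+1}))_t$ is Lipschitz from a neighborhood of $0$ in $\ell^2$ into $\ell^1$. Set
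\[
\Psi_0:=I,\qquad\Psi_{t+1}:=(I+E(x_t,x_{t+1}))\Psi_t,\qquad\Phi_t:=W(x_t)\Psi_t .
\]
Then $x\mapsto(\Phi_t)_t$ is Lipschitz into $\ell^\infty$ near $0$, and $\Phi_t=I$ when $x=0$. Since $\Phi_{t+1}=M(x_t,x_{t+1})\Phi_t$, we have
\[
(Df(x)h)_t=D_2g(x_t,x_{t+1})\,\Phi_{t+1}\big(\Phi_{t+1}^{-1}h_{t+1}-\Phi_t^{-1}h_t\big).
\]
Thus $Df(x)=L(x)\Delta R(x)$ with $L$ and $R$ Lipschitz and invertible. By Theorem \ref{thrank}, $f$ is topologically equivalent to $\Delta$ near $0$.
\end{example}

The remaining examples show the limits of the theorems. Their sequences are indexed by $k\ge1$.

\begin{example}[$\phi$ and $\psi$ cannot both be $C^1$ diffeomorphisms]\label{exC1}
Define the quadratic mapping $f:\ell^2\to\ell^2\times\ell^2$ by $f(x):=((2^{-k}x_k)_k,(2^{-k}x_k^2)_k)$. We have $Df(x)=L(x)Df(0)$, where $L(x)(y,y'):=(y,y'+(2x_ky_k)_k)$. So (LCR) holds at $0$.

Assume that Theorem \ref{thrank} holds with $C^1$ diffeomorphisms. Then, for small $x$, the operator $D\phi(\phi^{-1}(f(x)))$ maps $H:=\ell^2\times\{0\}$ onto the closure of $\Ima Df(x)$. In particular $D\phi(0)H=H$. Fix a small $s>0$ and let $\eta^k:=\phi^{-1}(f(se_k))$, which tends to $0$. We can write $(e_k,2se_k)=D\phi(\eta^k)w_k$ with $(w_k)$ bounded in $H$. Hence
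\[
2s=\dist((e_k,2se_k),H)\le\Vert D\phi(\eta^k)-D\phi(0)\Vert\,\Vert w_k\Vert\to0,
\]
a contradiction.
\end{example}

\begin{example}[Pointwise equivalence of the differentials is not enough]
Define the smooth mapping $f(x):=(2^{-k}k^{-1}(e^{ikx_k}-1))_k$ from the real space $\ell^2$ into the complex one. Each $Df(x)$ is the product of a unitary operator and of the injective operator $Df(0)$. However $f(2\pi e_k/k)=f(0)$ for all $k$, so $f$ is not injective near $0$.
\end{example}

The last two examples come from differential equations. Let $E$ be $c_0$ or $\ell^2$. Let $V=(V_k):\R\times E\to E$ be continuous, where each $V_k$ is a $C^\infty$ function of $(s,x_1,\dots,x_{k-1})$. The triangular system
\begin{equation}\label{eqode}
x_k'(s)=V_k(s,x(s)),\qquad k\ge1,
\end{equation}
is solved by successive integrations. For each initial condition it has a unique solution, defined on $\R$, with values in the space of all real sequences.

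\begin{lemma}\label{lemint}
There exists a $C^\infty$ mapping $f:A:=(-1,1)\times B(0,1)\to E$, satisfying {\rm (CR)} at $0$, with $f(0)=0$ and $\Ker Df(0)=\R\,(1,V(0))$. Two points of $A$ have the same image under $f$ if and only if they lie on the same solution of {\rm (\ref{eqode})}.
\end{lemma}
\begin{proof}
Let $u_k(s,x)$ be the $k^{\rm th}$ coordinate at time $0$ of the solution through $(s,x)$. It is a smooth function of $(s,x_1,\dots,x_k)$. With $a_{kj}:=\partial u_k/\partial x_j$ we have $a_{kk}=1$ and $\partial u_k/\partial s=-\sum_{j\le k}a_{kj}V_j$. Each of these functions depends on finitely many variables, so its derivatives are bounded on $A$. Choose $\sigma_k>0$ inductively, so small that the derivatives of $\sigma_ku_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $A$, and that $\sum_{j<k}\sigma_k\sigma_j^{-1}\sup_A|a_{kj}|\le2^{-k}$.

Then $f:=(\sigma_ku_k)_k$ is smooth and has the required level sets. We have $Df(z)=L(z)T_0R(z)$, where
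\[
R(z)(\tau,h):=(\tau,h-\tau V(z)),\qquad T_0(\tau,h):=(\sigma_kh_k)_k,
\]
and $L(z)$ is the lower triangular matrix $(\sigma_k\sigma_j^{-1}a_{kj}(z))_{j\le k}$. Both $L$ and $R$ are norm continuous, $R(z)$ is invertible, and $\Vert L(z)-I\Vert\le\frac12$. We conclude by Proposition \ref{propcomp}(i).
\end{proof}

\begin{example}[(W) cannot be dropped in Theorems \ref{thlevel} and \ref{thmult}]
We adapt Dieudonn\'e's equation without solutions in $c_0$ \cite{Di}. Take $E=c_0$, $V_1:=1$, and $V_k:=(x_{k-1}^2+1/k)^{1/4}$ for $k\ge2$. By induction on $k$, the solution through the origin satisfies $|x_k(s)|\ge s^2/4$ for $|s|\le1$. It does not belong to $c_0$ when $s\ne0$. Hence the mapping of Lemma \ref{lemint} has $[f=0]=\{0\}$, although $\Ker Df(0)\ne\{0\}$. The origin solves $(M)$ for $J(s,x):=s$, and $DJ(0)$ does not vanish on $\Ker Df(0)$.
\end{example}

\begin{example}[(LCR) cannot be replaced by (CR) in Theorem \ref{thrank}]
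Take $E=\ell^2$, $V_1:=0$ and
\[
V_{k+1}(s,x):=\frac{18s^3x_k}{s^4+x_1^2+\dots+x_k^2+1/k}.
\]
For $s\neq0$, put $b_k:=s^4+\sum_{j\le k}x_j^2$. Then $\sum_kx_k^2/b_k^2\le\sum_k(1/b_{k-1}-1/b_k)\le s^{-4}$. Hence $\Vert V(s,x)\Vert\le18|s|$, for every real sequence $x$. Together with the bound $|V_{k+1}|\le18|x_k|/|s|$, this shows that $V$ is continuous. It also shows that the solutions which start in $\ell^2$ are continuous curves in $\ell^2$. The solution through the origin is $x=0$.

For $m\ge2$, let $s_m:=m^{-1/4}$ and let $x(\cdot)$ be the solution through $p_m:=(s_m,s_m^2e_m)$. Its coordinates of index less than $m$ vanish. The others are nonnegative and nondecreasing for $s\ge s_m$. We claim that
\begin{equation}\label{eqaway}
\Vert x(s)\Vert\ge s^2/4\qquad\text{for all }s\ge s_m .
\end{equation}
Let $s_*$ be the last time in $[s_m,s]$ at which $\Vert x(s_*)\Vert\ge s_*^2$. We may assume that $s_*<s$. For $\theta\in(s_*,s]$ and $k\ge m$, the denominator of $V_{k+1}(\theta,x(\theta))$ is at most $3\theta^4$. Hence $x_{k+1}'(\theta)\ge6x_k(\theta)/\theta$ for all $k$. With $u:=6\log(s/s_*)$, repeated integration gives $x_{k+j}(s)\ge x_k(s_*)u^j/j!$. Since $e^{u/2}\le2\sup_ju^j/j!$, we obtain
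\[
s^2>\Vert x(s)\Vert\ge\tfrac12s_*^2e^{u/2}=s^3/(2s_*).
\]
Thus $s_*>s/2$, and $\Vert x(s)\Vert\ge\Vert x(s_*)\Vert\ge s^2/4$.

Assume that the mapping $f$ of Lemma \ref{lemint} satisfies the conclusion of Theorem \ref{thrank} at $0$. For a small $s>0$ we have $f(s,0)=f(0)$, so $\xi:=\psi^{-1}(s,0)$ belongs to $\Ker Df(0)$. Since $p_m\to0$, the points $q_m:=\psi(\xi+\psi^{-1}(p_m))$ tend to $(s,0)$. They satisfy $f(q_m)=f(p_m)$, so $q_m$ lies on the solution through $p_m$. This contradicts (\ref{eqaway}).
\end{example}

\section{A variational problem}
Let $X$ be a Hilbert space, which we identify with its dual, let $Y$ be a Banach space, and let $x_0\in X$. We consider the problem
\[
(\mathcal V)\quad
\left\{
\begin{array}{rl}
{\rm Minimize} & \Vert x-x_0\Vert\\
{\rm subject\; to}& f(x) = y .
\end{array}
\right.
\]
Such problems select a solution of an ill-posed equation, and in practice the constraint is only met up to an error $\theta$. The next theorem bounds the resulting error on the solution in terms of approximate multipliers, as for a linear constraint. Bounds of this type belong to the method of approximate source conditions, see \cite{BoH}. Here we assume no tangential cone condition, no range invariance and no weak continuity of $f$.

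\begin{theorem}\label{thvar}
Let $\hat x$ be a local solution of $(\mathcal V)$, $T:=Df(\hat x)$ and $r:=\Vert\hat x-x_0\Vert>0$. We make the following assumptions, for some $\kappa>0$.
\begin{enumerate}
\item[(A1)] $\bar B(\hat x,10r)\subset A$, and $\delta(T,Df(x))\le\kappa\Vert x-\hat x\Vert$ on this ball.
\item[(A2)] $\kappa r\le\frac1{300}$.
\end{enumerate}
Then, for every $\theta>0$ and every $x$ with $\Vert x-x_0\Vert\le r$ and $\Vert f(x)-y\Vert\le\theta$, we have
\[
\Vert x-\hat x\Vert\le\omega(\theta):=\inf_{\lambda\in Y^*}\Big(3\Vert\hat x-x_0-T^*\lambda\Vert+\sqrt{3\theta\Vert\lambda\Vert}\Big).
\]
Moreover $\omega(\theta)\to0$ when $\theta\to0$.
\end{theorem}
\begin{proof}
Let $u:=\hat x-x_0$ and $\alpha:=\Vert x-\hat x\Vert\le2r$. We may assume that $\alpha>0$. Theorem \ref{thmv}(ii) applies at $\hat x$ with $\rho=\alpha$, $\beta=\theta$ and $\epsilon=6\kappa\alpha\le\frac1{25}$. It gives $h$ with
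\[
\Vert x-\hat x-h\Vert\le18\kappa\alpha^2,\qquad\Vert h\Vert\le\tfrac98\alpha,\qquad\Vert Th\Vert\le\tfrac98\theta .
\]
From $\Vert x-x_0\Vert\le\Vert u\Vert$ we obtain, for every $\lambda\in Y^*$,
\[
\alpha^2\le-2\langle u,x-\hat x\rangle\le36\kappa r\alpha^2+\tfrac94\big(\Vert u-T^*\lambda\Vert\,\alpha+\Vert\lambda\Vert\,\theta\big).
\]
By (A2), $\alpha^2\le3\Vert u-T^*\lambda\Vert\,\alpha+3\theta\Vert\lambda\Vert$, which gives the estimate. Theorem \ref{thmult}(ii), applied to the criterion $-\Vert x-x_0\Vert^2$ and to the constraint $f-y$, shows that $u$ belongs to the closure of $\Ima T^*$. Hence $\omega(\theta)\to0$.
\end{proof}
For instance, let $Y$ be a Hilbert space and let $u$ belong to the range of $(T^*T)^{\nu/2}$, with $0<\nu\le1$. Cutting the spectrum of $(T^*T)^{1/2}$ at $s$ gives $\lambda$ with $\Vert u-T^*\lambda\Vert=O(s^\nu)$ and $\Vert\lambda\Vert=O(s^{\nu-1})$. The choice $s=\theta^{1/(1+\nu)}$ yields $\omega(\theta)=O(\theta^{\nu/(1+\nu)})$, which is the usual rate of the linear theory.

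\begin{thebibliography}{99}
\bibitem{BLR} E. M. Bednarczuk, K. W. Le\'sniewski and K. E. Rutkowski, \emph{Abadie condition for infinite programming problems under Relaxed Constant Rank Constraint Qualification Plus}, arXiv:2112.07460.
\bibitem{Bl1} J. Blot, \emph{The rank theorem in infinite dimension}, Nonlinear Anal. 10 (1986), 1009--1020.
\bibitem{Bl2} J. Blot, \emph{Rank theorem in infinite dimension and Lagrange multipliers}, arXiv:1710.02054.
\bibitem{BKMW} E. B\"orgens, C. Kanzow, P. Mehlitz and G. Wachsmuth, \emph{New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions}, arXiv:1912.06531.
\bibitem{BoH} R. I. Bo\c{t} and B. Hofmann, \emph{An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems}, J. Integral Equations Appl. 22 (2010), 369--392.
\bibitem{BB} H. Br\'ezis and F. E. Browder, \emph{A general principle on ordered sets in nonlinear functional analysis}, Adv. Math. 21 (1976), 355--364.
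\bibitem{BH} C. Bruschek and H. Hauser, \emph{Arcs, cords and felts: six instances of the linearization principle}, arXiv:1006.5295.
\bibitem{Di} J. Dieudonn\'e, \emph{Deux exemples singuliers d'\'equations diff\'erentielles}, Acta Sci. Math. (Szeged) 12 (1950), 38--40.
\bibitem{DR} T. Diez and G. Rudolph, \emph{Normal form of equivariant maps in infinite dimensions}, arXiv:2010.10165.
\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer, \emph{A convergence analysis of the Landweber iteration for nonlinear ill-posed problems}, Numer. Math. 72 (1995), 21--37.
\bibitem{Ja} R. Janin, \emph{Directional derivative of the marginal function in nonlinear programming}, Math. Programming Stud. 21 (1984), 110--126.
\bibitem{Kad} M. I. Kadets, \emph{Proof of the topological equivalence of all separable infinite-dimensional Banach spaces}, Funct. Anal. Appl. 1 (1967), 53--62.
\bibitem{Kal} B. Kaltenbacher, \emph{Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance}, arXiv:2209.12596.
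\bibitem{Kato} T. Kato, \emph{Perturbation theory for linear operators}, Springer, Berlin, 1966.
\bibitem{Mi} E. Michael, \emph{Paraconvex sets}, Math. Scand. 7 (1959), 372--376.
\bibitem{SU} P. Stefanov and G. Uhlmann, \emph{Linearizing non-linear inverse problems and an application to inverse backscattering}, arXiv:0809.0270.
\end{thebibliography}

\end{document}
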